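# Limits of inference for extremes of time series

Claude

*Autonomous unpublished manuscript*

**Abstract.** Estimators of the tail index and of the spectral tail process of a regularly varying time series are usually analyzed under a bias condition, a mixing condition and an anticlustering condition. We determine what any method can achieve without the last one. For every rate of $\beta$-mixing we find the minimax rate of estimation and the optimal order of honest confidence intervals. For polynomial mixing we characterize all rates that a single estimator can attain simultaneously. If the bias exponent is at least $\rho_0$ and the mixing exponent at least $\gamma_0$, then the threshold can be chosen from the data without polynomial loss if and only if $\rho_0(\gamma_0-1)\ge1$. If no mixing rate is given, no estimator is consistent. Both obstructions disappear when the marginal distribution is known.

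## 1. Introduction

Floods, heat waves and market crashes often last for several observation periods. A risk assessment must therefore describe both the size of extreme values and their succession in time. Both are inferred from the observations above a threshold. This threshold must be high enough for the limit model to be accurate, and low enough for the sample to contain a representative collection of extreme episodes. The trade-off is well understood for independent data. Here we work it out for time series.

Let $(X_t)_{t\in\mathbb Z}$ be an $\mathbb R^d$-valued stationary regularly varying time series. Thus, given $\|X_0\|>u$, the finite-dimensional distributions of $(X_t/u)_{t\in\mathbb Z}$ converge as $u\to\infty$ to those of a *tail process* $Y$. The law of $Y$ is determined by the *tail index* $\alpha$, for which $P\{\|Y_0\|>y\}=y^{-\alpha}$, $y\ge1$, and by the *spectral tail process* $\Theta=Y/\|Y_0\|$ (Basrak and Segers, 2009).

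Drees, Segers and Warchoł (2015) and Davis et al. (2018) estimate $P\{\Theta_i\in A\}$ by forward and backward estimators. Drees, Janßen and Neblung (2021), henceforth DJN, add a projection estimator, which respects the restrictions that stationarity places on $\Theta$.

The limit theory for these estimators, like that for estimators of $\alpha$ (Hsing, 1991; Drees and Rootzén, 2010; Kulik and Soulier, 2020), rests on three kinds of assumptions. Write $v$ for the probability of exceeding the threshold. A *bias condition* requires $v$ to be small. A *mixing condition* requires it not to be too small. For example, condition (S) of DJN asks, among other things, for block lengths with
$$
l_n=o(r_n),\qquad \beta_{l_n}=o(r_n/n),\qquad r_n=o(\sqrt{nv}).\tag{1.1}
$$
Finally, an *anticlustering condition*, (BC) in DJN, bounds the expected number of exceedances that follow a given one. This last assumption concerns precisely the rare long episodes about which the data say least. We ask what remains possible without it, for arbitrary procedures.

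Suppose that the bias is of order $v^\rho$. Our answers are as follows.

- We find the minimax rate for every bound on the mixing coefficients. If $\beta_h=O(h^{-\gamma})$, it is $n^{-\rho/(2\rho+1+1/\gamma)}$ for $\gamma>1$, and it changes form at $\gamma=1$. Even geometric mixing costs a logarithmic factor.
- Confidence intervals that are valid without anticlustering can keep the usual length on series with short clusters exactly when (1.1) holds at the usual threshold, up to the distinction between $o$ and $O$.
- We characterize the rates that one estimator can attain over an arbitrary set of pairs $(\rho,\gamma)$. One can adapt to the bias or to the dependence, but in general not to both. In particular, an estimator of $\alpha$ that adapts to all $\rho$ for independent data has no uniform polynomial rate under any polynomial mixing condition, even when the tail is exactly Pareto.
- No estimator is consistent for all $\beta$-mixing regularly varying series. If the law of $\|X_0\|$ is known, both universal consistency and full adaptation become possible.

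The obstructions have a common source. Let $m_n$ be the lag at which the bound on $\beta_m$ crosses $m/n$. Without violating the bound, a series may spend a fraction of order $m_n/n$ of its time in episodes of length $m_n$, and yet a sample of size $n$ is likely to contain none of them. A change of the estimates at high thresholds then has two explanations: the bias is fading, or episodes are missing. These call for opposite choices of the threshold.

For independent data, the optimal rate $n^{-\rho/(2\rho+1)}$ is due to Hall and Welsh (1984); see also Drees (2001). Adaptive thresholds were constructed by Hall and Welsh (1985), Drees and Kaufmann (1998), Carpentier and Kim (2015) and Boucheron and Thomas (2015). For time series, recent work treats particular estimators, under anticlustering (Buriticá and Wintenberger, 2022) or in long memory linear models (Scheffel, Oesting and Stupfler, 2026). We know of no earlier minimax or adaptation lower bounds for $\alpha$ or $\Theta$ that reflect the mixing rate.

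Several of our tools come from elsewhere. The perturbation of the tail is of Hall–Welsh type. Rare long clusters appear in the counterexample of Smith (1988). The variance bound is a truncated form of the one in Doukhan, Massart and Rio (1994), and the error bars are of empirical Bernstein type (Maurer and Pontil, 2009). We combine estimators as in Lepski (1990), and compare two classes as in Cai and Low (2004). Liu and Gao (2019) found an analogous conflict between adaptation to smoothness and to contamination in density estimation. Our inconsistency proof follows the pattern of Adams and Nobel (1998).

Section 2 states the results, and the Appendix contains the proofs. Throughout,
$$
\bar F(u):=P\{\|X_0\|>u\},\qquad \lambda(x):=\frac{x}{1+x},\qquad \lambda(\infty):=1.
$$
The coefficient $\beta_h$ is the total variation distance between the joint law of $(X_t)_{t\le0}$ and $(X_t)_{t\ge h+1}$ and the product of their laws.

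## 2. Optimal rates

We observe $X_1,\dots,X_n$. Put $Z_t(u):=\mathbf 1\{\|X_t\|>u\}$. We treat two estimation problems together.

**(I)** *Tail index.* Here $p:=2^{-\alpha}$, $i:=0$ and $Z_t'(u):=\mathbf 1\{\|X_t\|>2u\}$.

**(II)** *Spectral tail process.* Fix a lag $i\ge1$ and a Borel set $A$ with $\emptyset\ne A\ne\mathbb R^d$. Here $p:=P\{\Theta_i\in A\}$ and $Z'_t(u):=Z_t(u)\mathbf 1_A(X_{t+i}/\|X_t\|)$.

Unless stated otherwise, every result holds for both problems. For $\alpha$ in a compact range, estimating $2^{-\alpha}$ is equivalent to estimating $\alpha$, and our lower bounds use only $\alpha\in[1,5/4]$. The counterpart of $p$ at a finite threshold is
$$
p(u):=E[Z_0'(u)]/\bar F(u).
$$

A *mixing rate* is a non-increasing function $b:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$ and tends to $0$. For $\rho>0$ and $C\ge1$, let $\mathcal P(\rho,b,C)$ be the class of laws satisfying the following conditions.

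**(RV)** The series is stationary and regularly varying, $\bar F$ is continuous on $(0,\infty)$, and $\bar F(0)\ge1/C$.

**(B)** $|p(u)-p|\le(C\bar F(u))^\rho$ for all $u>0$.

**(MX)** $\beta_h\le b(h/C)$ for all $h\ge0$.

In problem (I), (B) holds for some $C$ if $\bar F(u)=cu^{-\alpha}(1+O(u^{-\alpha\rho}))$. Nothing is assumed about the size of clusters or the summability of $\Theta$. Below, $C_0$ is a sufficiently large constant that depends only on $i$ and $A$.

Define
$$
m_n:=\max\{m\in\mathbb N: b(m)\ge m/n\},\qquad
\sigma_n^2(v):=\sum_{h=1}^{m_n}\min(v,b(h)),\qquad
\Delta_n(v):=\frac{\sigma_n(v)}{v\sqrt n}.
$$
On $(0,1]$ the function $\Delta_n$ is continuous and decreasing, and $\Delta_n(m_n/n)=1$. Hence there is a unique $v_n\in[m_n/n,1]$ with
$$
\psi_n:=v_n^\rho=\Delta_n(v_n).\tag{2.1}
$$
Since $v\le\sigma_n^2(v)\le m_nv$, we have $1/n\le v_n^{2\rho+1}\le m_n/n\to0$.

Our estimators take their thresholds from one part of the sample and apply them to another. Let $n':=\lfloor n/4\rfloor$, $T_1:=\{1,\dots,n'\}$ and $T_2:=\{2n'+1,\dots,3n'\}$. Let $U_v$ be the $\lceil n'v\rceil$-th largest of $\|X_t\|$, $t\in T_1$. With $0/0:=0$, set
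$$
\hat p_n:=\frac{\sum_{t\in T_2}Z_t'(U_{v_n})}{\sum_{t\in T_2}Z_t(U_{v_n})}.
$$

**Theorem 2.1.** *Let $\rho>0$, let $b$ be any mixing rate, let $C\ge C_0$, and write $\mathcal P=\mathcal P(\rho,b,C)$. Then*
$$
\lim_{K\to\infty}\limsup_{n\to\infty}\sup_{P\in\mathcal P}P\{|\hat p_n-p|>K\psi_n\}=0.
$$
*Moreover, there is $c>0$ such that all estimators $\tilde p_n$ satisfy*
$$
\liminf_{n\to\infty}\sup_{P\in\mathcal P}P\{|\tilde p_n-p|\ge c\psi_n\}\ge1/3.
$$

**Example 2.2.** For $b_\gamma(x):=\min(1,x^{-\gamma})$ we have $m_n=\lfloor n^{1/(1+\gamma)}\rfloor$. For $v\ge m_n/n$, the order of $\sigma_n^2(v)$ is $v^{1-1/\gamma}$ if $\gamma>1$, it is $1+\log^+(m_nv)$ if $\gamma=1$, and it is $m_n^2/n$ if $\gamma<1$. For geometric mixing, $\sigma_n^2(v_n)$ is of order $v_n\log n$. Solving (2.1) gives:

| Mixing rate | Order of $\psi_n$ |
|---|---|
| finite range | $n^{-\rho/(2\rho+1)}$ |
| geometric | $(\log n/n)^{\rho/(2\rho+1)}$ |
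| $b_\gamma$, $\gamma>1$ | $n^{-\rho/(2\rho+1+1/\gamma)}$ |
| $b_1$ | $(\log n/n)^{\rho/(2\rho+2)}$ |
| $b_\gamma$, $\gamma<1$ | $n^{-\lambda(\rho)\lambda(\gamma)}$ |

If $b$ is everywhere positive, then $\sigma_n^2(v_n)/v_n\to\infty$. Thus no mixing rate short of finite range dependence guarantees the rate known for independent data.

The main purpose of an anticlustering condition is to secure a variance bound of the following kind.

**(V)** For all $r\in\mathbb N$ and $u>0$, the variances of $\sum_{t=1}^rZ_t(u)$ and $\sum_{t=1}^rZ'_t(u)$ are at most $Cr\bar F(u)$.

One would like confidence intervals that are valid whether or not (V) holds, and short when it does. Fix $\eta\in(0,1/4)$. Call intervals $I_n$ *honest* on $\mathcal P$ if
$$
\liminf_{n\to\infty}\inf_{P\in\mathcal P}P\{p\in I_n\}\ge1-\eta.
$$

**Theorem 2.3.** *In the setting of Theorem 2.1, let $\mathcal P_V$ consist of the members of $\mathcal P$ that satisfy (V), and put*
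$$
\phi_n:=\max\big\{n^{-\rho/(2\rho+1)},\ (m_n/n)^{\lambda(\rho)}\big\}.
$$
*There are intervals, honest on $\mathcal P$, whose length is $O_P(\phi_n)$ uniformly on $\mathcal P_V$. Conversely, there is $c>0$ such that all intervals honest on $\mathcal P$ satisfy*
$$
\liminf_{n\to\infty}\sup_{P\in\mathcal P_V}P\{|I_n|\ge c\phi_n\}\ge1/4 .
$$

*Remark 2.1.* The usual length $n^{-\rho/(2\rho+1)}$ is therefore available if and only if $m_n=O(\sqrt{nv})$ at the usual level $v=n^{-1/(2\rho+1)}$. With $b$ in place of $\beta$, sequences satisfying (1.1) exist if and only if $m_n=o(\sqrt{nv})$.

The last requirement in (1.1) looks like a device for checking a Lindeberg condition. It can indeed be relaxed when anticlustering and moment conditions are assumed (Buriticá and Wintenberger, 2022, Remark 3.4). Theorem 2.3 shows that it marks the range in which the data can replace the anticlustering assumption.

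### 2.1. Data-driven thresholds

The level $v_n$ depends on $\rho$ and $b$, which are rarely known. By Example 2.2, the optimal exponent on $\mathcal P(\rho,b_\gamma,C)$ is
$$
e^*(\rho,\gamma):=\min\Big\{\frac{\rho}{2\rho+1+1/\gamma},\ \lambda(\rho)\lambda(\gamma)\Big\}.
$$
Let $\Lambda\subset(0,\infty)^2$ be arbitrary. Call a function $e:\Lambda\to(0,\infty)$ *attainable* if a single sequence of estimators $\tilde p_n$ satisfies
$$
\sup_{P\in\mathcal P(\rho,b_\gamma,C)}P\{|\tilde p_n-p|>n^{-t}\}\to0
\qquad\text{for all }(\rho,\gamma)\in\Lambda,\ C\ge1,\ t<e(\rho,\gamma).\tag{2.2}
$$

**Theorem 2.4.** *A function $e$ is attainable if and only if $e\le e^*$ and*
$$
\min\{e(\rho,\gamma),\,e(\rho',\gamma')\}\le\lambda(\rho)\lambda(\gamma')
\qquad\text{for all }(\rho,\gamma),(\rho',\gamma')\in\Lambda.\tag{2.3}
$$

Note that (2.3) pairs the bias exponent of one class with the mixing exponent of the other.

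**Corollary 2.5.**

(a) *If one of the two coordinates is constant on $\Lambda$, then $e^*$ is attainable.*

(b) *On $\Lambda=[\rho_0,\infty)\times[\gamma_0,\infty)$, the function $e^*$ is attainable if and only if $\rho_0(\gamma_0-1)\ge1$.*

(c) *On $\Lambda=(0,\infty)^2$, the positive function $\min\{e^*(\rho,\gamma),\lambda(\rho)^2,\lambda(\gamma)^2\}$ is attainable.*

(d) *Consider problem (I). Suppose that $P\{|\tilde p_n-p|>n^{-t}\}\to0$ uniformly over the i.i.d. series satisfying (RV) and (B), for all $\rho$, $C$ and $t<\rho/(2\rho+1)$. Then for all $\gamma,t>0$ there are laws $P_n$ with*
$$
P_n\{|\tilde p_n-p|>n^{-t}\}\to1 .
$$
*These laws have a common marginal with an exact Pareto tail, and they satisfy $\beta_h\le h^{-\gamma}$ and $\Theta_h=0$ for $h\neq0$.*

Guarantees like the hypothesis of (d), for closely related classes, are the usual goal of adaptive threshold selection for independent data. By (c), a polynomial rate on every polynomially mixing class is possible. By (d), it is possible only if that goal is given up.

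### 2.2. Unknown mixing rates and known margins

The last result identifies the unknown marginal tail as the cause of these obstructions. If $\bar F$ is known, missing episodes reveal themselves as a deficit of exceedances.

**Theorem 2.6.**

(i) *For every sequence of estimators there is a $\beta$-mixing series satisfying (RV) for which it is not consistent. The series can be chosen with $p(u)=p$ for all large $u$ and with $\Theta_h=0$ for $|h|>i$.*

(ii) *In problem (II), allow the estimators to depend on $\bar F$. Then there is an estimator that is consistent for all $\beta$-mixing series satisfying (RV) and $p(u)\to p$. There is also an estimator that attains $e^*$ on all of $(0,\infty)^2$.*

*Remark 2.2.* The lower bounds apply to all estimators, including those that use the time change formula. In problem (II) they hold with $\alpha=1$ known.

Requiring that the estimates come from a valid spectral tail process, as in DJN, does not change the rates. Given estimates of finitely many parameters of types (I) and (II), choose an admissible vector whose distance from them in the maximum norm is within $1/n$ of the smallest possible. The error is then at most twice the original error plus $1/n$.

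*Remark 2.3.* Theorems 2.1 and 2.3 are sharp up to constants. Theorem 2.4 is sharp in the exponent and leaves open the logarithmic cost of adaptation. We treat fixed sets $A$, and we have not tuned the procedures for small samples.

## Appendix A: Proofs

Throughout, $n$ is large. The letter $c$ denotes positive constants that depend only on $i,A,\rho,b,C,\eta$ and may change from line to line.

### A.1. Proof of Theorem 2.1

Let $C':=\lceil C\rceil+i+1$. For $h\ge C'$ we have $(h-1-i)/C\ge h/C'$. So under (MX), two stretches of $(Z_t(u),Z_t'(u))_t$ whose indices differ by at least $h$ have mixing coefficient at most $b(h/C')$. By induction (Eberlein, 1984), the joint law of $J$ such stretches has total variation distance at most
$$
(J-1)\,b(h/C')\tag{A.1}
$$
from the product of their laws.

In the same way, at the cost of an error probability $\beta_{n'-i}\to0$, we treat the statistics computed on $T_1$ as independent of those computed on $T_2$. We do so without further mention.

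**Lemma A.1.** *Assume (MX). Let $I_1,\dots,I_J$ be disjoint intervals in $\{1,\dots,n\}$, and let $\Sigma_j$ be the centered sum of $Z_t(u)$ over $I_j$. Then for all $u,K>0$,*
$$
P\Big\{\sum_j\Sigma_j^2>K^2n\,\sigma_n^2(\bar F(u))\Big\}\le c/K .
$$
*The same holds for $Z'_t(u)$.*

*Proof.* We may assume $K\ge1$. Put $v=\bar F(u)$, $q=\lceil K\rceil$ and $M=C'q(m_n+1)$. The autocovariance at lag $h$ is at most $\min(v,b(h/C'))$ in absolute value. By monotonicity,
$$
\sum_{h=0}^{M-1}\min(v,b(h/C'))\le C'q\sum_{h=0}^{m_n}\min(v,b(h))\le2C'q\,\sigma_n^2(v).
$$

Cut $\{1,\dots,n\}$ into consecutive blocks of length $M$. Split each $\Sigma_j$ into the contributions of the odd and of the even blocks. By the triangle inequality in $\mathbb R^J$, it suffices to treat one parity, with $K/2$ in place of $K$.

By (A.1), making these blocks independent costs at most $(n/M)\,b(m_n+1)\le1/q$. For independent blocks, the expected sum of squares is at most $4C'qn\sigma_n^2(v)$. Markov's inequality gives the total bound $1/q+16C'q/K^2\le c/K$. ∎

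**Lemma A.2.** *Under (RV) and (MX), for $v\le1/(8C)$,*
$$
P\{v/2\le\bar F(U_v)\le4v\}\ge1-c\Delta_n(v).
$$

*Proof.* Since $\Delta_n(v)^2\ge1/(nv)$, we may assume $n'v\ge1$. Choose $u_-<u_+$ with $\bar F(u_-)=4v$ and $\bar F(u_+)=v/2$. If both numbers of exceedances in $T_1$ differ from their means by less than $n'v/2$, then $u_-<U_v\le u_+$. Now apply Lemma A.1 and the inequality $\sigma_n(4v)\le2\sigma_n(v)$. ∎

*Proof of the upper bound.* Condition on $U=U_{v_n}$, and let $N'$ and $N$ be the numerator and denominator of $\hat p_n$. By Lemma A.2, we may assume $\bar F(U)\in[v_n/2,4v_n]$.

By Lemma A.1, outside an event of probability $c/K$, both $N$ and $N'$ are within $2Knv_n\psi_n$ of their means. Then $N\ge cnv_n$ for large $n$. Since $EN'=p(U)EN$,
$$
|N'/N-p(U)|\le\big(|N'-EN'|+|N-EN|\big)/N\le cK\psi_n.\tag{A.2}
$$
By (B), $|p(U)-p|\le(4C)^\rho\psi_n$. ∎

All lower bounds use the following **layered series**. Let $S:=[1,\infty)\times\{0,1\}$, with points $(y,z)$, and adjoin the state $\mathbf 0=(0,0)$. There are finitely or infinitely many layers $j=0,1,\dots$. Layer $j$ has a length $\ell_j\in\mathbb N$, a weight $w_j>0$ and a measure $\nu_j$ on $S$, where
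$$
\sum_jw_j\le1/2,\qquad \nu_j(S)\le w_j/8.\tag{A.3}
$$

In layer $j$, each interval of $\ell_j$ consecutive integers is *active* with probability $w_j/\ell_j$, independently of all others. Given a time $t$, take the first layer with an active interval containing $t$. The leftmost such interval *rules* $t$. The probability $\pi_j$ that $t$ is ruled from layer $j$ depends only on layers $0,\dots,j$, and
$$
\pi_j\ge\tfrac12\big(1-\exp(-w_j)\big)\ge w_j/4 .
$$

Let $\kappa_j$ be the probability measure that equals $\nu_j/\pi_j$ on $S$ and puts its remaining mass, at least $1/2$, on $\mathbf 0$. Fill every interval of layer $j$ independently of everything else. In a *constant* layer, one draw from $\kappa_j$ is repeated along the interval. In a *fresh* layer, the entries are independent draws from $\kappa_j$. Let $\zeta_t=(R_t,B_t)$ be the entry at $t$ of the ruling interval, or $\mathbf 0$ if there is none. Then $\zeta$ is stationary, and its marginal law on $S$ is $\mu:=\sum_j\nu_j$.

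Fix a unit vector $a_0$. In problem (I), put $X_t:=R_ta_0$.

In problem (II), we may assume $0\notin A$, replacing $A$ by its complement if necessary. Pick $a\in A$. Let $(\xi_t)$ be independent fair coin flips, independent of $\zeta$, and put
$$
F_t:=\xi_t(1-\xi_{t+i})(1-\xi_{t+2i}),\qquad X_t:=F_tR_ta_0+F_{t-i}B_{t-i}R_{t-i}a .
$$
If $F_t=1$, then $(X_t,X_{t+i},X_{t+2i})=(R_ta_0,B_tR_ta,0)$. Hence, with $s:=\|a\|$,
$$
8\bar F(u)=\mu\{y>u\}+\mu\{sy>u,\ z=1\},\qquad 8E[Z_0'(u)]=\mu\{y>u,\ z=1\}.\tag{A.4}
$$
The ratio $X_i/\|X_0\|$ takes only the values $0$ and $a$. So $p=\lim_{u\to\infty}p(u)$ whenever $X$ is regularly varying.

**Lemma A.3.**

(i) *The coefficients of $\zeta$ satisfy $\beta_h^\zeta\le2\sum_{j:\ell_j>h}w_j$. If this bound is at most $b(h)$ for all $h\ge1$, then $X$ satisfies (MX) for $C\ge C_0$. If all lengths equal $1$, then $X$ also satisfies (V).*

(ii) *Suppose that $\mu\{y>u\}$ is regularly varying with negative index. Then $X$ is regularly varying in each of the following cases.*

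- (a) *There are finitely many layers, and $\nu_j\{y>u,\ z=k\}/\mu\{y>u\}$ converges for all $j$ and $k$.*
- (b) *All layers are fresh, $\sup_j\kappa_j\{y>u\}\to0$, and $\mu\{y>u,\ z=1\}/\mu\{y>u\}$ converges.*

*In case (b), $\Theta_h=0$ for $|h|>i$.*

*Proof.* (i) Construct $\zeta'$ like $\zeta$, but ignore all intervals with left endpoint at most $0$. Then $\zeta'$ is independent of $(\zeta_t)_{t\le0}$. It agrees with $\zeta$ on $\{t\ge h+1\}$ unless an active interval contains both $0$ and $h+1$. That event has probability at most $\sum_{\ell_j>h}w_j$. Comparing both the joint law and the product law with their analogues for $\zeta'$ gives the bound.

Since $X_t$ is a function of $(\zeta_r,\xi_r)_{t-i\le r\le t+2i}$, we have $\beta_h\le\beta^\zeta_{h-3i}$ for $h\ge3i$. This yields (MX) for $C\ge3i+1$. If all lengths are $1$, the indicators are $4i$-dependent, and (V) holds for $C\ge8i+1$.

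(ii) In case (a), fix a finite stretch of $X$. Condition on the relevant coins and ruling intervals, for which there are finitely many possibilities. The stretch is then a sum of independent vectors of the form $R\,x(B)$, with $x(0),x(1)$ deterministic and $(R,B)\sim\kappa_j$ for some $j$. Each has a limit measure under the normalization $\mu\{y>u\}$, and two of them are simultaneously large with negligible probability. So the limit measures add, which proves regular variation.

In case (b), the $\zeta_t$ are independent given the active intervals. For $h\neq0$ and $\varepsilon>0$, therefore,
$$
P\{R_0>u,\ R_h>\varepsilon u\}\le\mu\{y>u\}\sup_j\kappa_j\{y>\varepsilon u\}=o(\mu\{y>u\}).
$$
The same argument now applies to the contributions of the individual $\zeta_t$. Each of them affects only $X_t$ and $X_{t+i}$. ∎

We use two marginal measures. Let $\mu_1$ be the product of $y^{-2}dy/64$ and the uniform law on $\{0,1\}$. For $0<v\le1$ and $0<\delta\le v^\rho/4$, let $\mu_0:=(1-g)\mu_1$, where
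$$
g(y,z):=\big(1-(yv)^{-\delta}\big)_+\quad\text{in (I)},\qquad g(y,z):=\delta z\,\mathbf 1\{yv>1\}\quad\text{in (II)}.
$$
The function $g$ vanishes outside $D:=\{yv>1\}$, and direct integration gives
$$
\mu_1(D)=\frac v{64},\qquad\int g\,d\mu_1\le\frac{v\delta}{64},\qquad\int\frac{g^2}{1-g}\,d\mu_1\le v\delta^2.\tag{A.5}
$$

**Lemma A.4.** *Let $C\ge C_0$. A regularly varying layered series with $\mu=\mu_1$ satisfies (RV), and it satisfies (B) for every exponent. One with $\mu=\mu_0$ satisfies (RV), and it satisfies (B) with exponent $\rho$. Their parameters $p_1$ and $p_0$ satisfy $|p_1-p_0|\ge c\delta$, and $p(u)=p_k$ for all large $u$ under $\mu_k$.*

*Proof.* In (I), let $u_0=1$; here $p_1=1/2$ and $p_0=2^{-1-\delta}$. In (II), let $u_0=\max(1,s)$; here (A.4) gives
$$
p_1=\frac1{2+s},\qquad p_0=\frac1{1+s+(1-\delta)^{-1}} .
$$
Under $\mu_1$ we have $p(u)=p_1$ for $u\ge u_0$. Under $\mu_0$ we have $p(u)=p_0$ for $u\ge u_0/v$. For $u\le u_0$, both measures give $\bar F(u)\ge1/C_0$. So (RV) holds, and (B) is trivial in that range.

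It remains to consider $\mu_0$ and $u_0\le u\le u_0/v$. Passing from $\mu_1$ to $\mu_0$ multiplies the numerator and the denominator of $p(u)$ by factors in $[1-2\delta,1]$. Hence both $p(u)$ and $p_0=p(u_0/v)$ lie in $[p_1(1-2\delta),\,p_1/(1-2\delta)]$. This interval has length at most $3\delta\le v^\rho$. Since $\bar F(u)\ge v/C_0$ in this range, (B) follows. ∎

Write $d_n(P_0,P_1)$ for the total variation distance between the laws of $(X_1,\dots,X_n)$. These observations depend on $\zeta$ only through the times $1-i,\dots,n$. At most $2n+\ell$ intervals of length $\ell$ meet this set.

**Proposition A.5.** *For $0<\varepsilon\le1/4$ there are $P_0,P_1\in\mathcal P(\rho,b,C_0)$ with*
$$
|p_0-p_1|\ge c\varepsilon\psi_n,\qquad d_n(P_0,P_1)\le4\varepsilon .
$$
*If $b=\mathbf 1_{[0,1]}$, both satisfy (V).*

*Proof.* Take $v=v_n$, $\sigma=\sigma_n(v)$ and $\delta=\varepsilon\psi_n$, so that $v\delta=\varepsilon\sigma/\sqrt n$. Since $v\ge m_n/n$, we have $n\sigma^2\ge m_n^2$.

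Layer $0$ has length $1$, weight $1/4$ and measure $\mu_1|_{S\setminus D}$. Put $\tilde b(h)=\min(v,b(h))$ for $h\le m_n$ and $\tilde b(m_n+1)=0$. For $\ell=1,\dots,m_n$, add a constant layer of length $\ell$ and weight
$$
w_\ell:=\big(\tilde b(\ell)-\tilde b(\ell+1)\big)/4,
$$
omitting layers of weight zero. Then
$$
\sum_{\ell\ge1}w_\ell=\frac v4,\qquad\sum_{\ell\ge1}\ell w_\ell=\frac{\sigma^2}4,\qquad\sum_{\ell>h}w_\ell\le\frac{b(h)}4 .
$$

Under $P_0$ and $P_1$, respectively, layer $\ell$ has the measure
$$
\nu_\ell^0:=\frac{4w_\ell}v\,\mu_0|_D,\qquad \nu_\ell^1:=\nu_\ell^0+\frac{4\ell w_\ell}{\sigma^2}\,g\mu_1 .
$$
By (A.5) and $m_nv\delta/\sigma^2\le\varepsilon$, each of the two terms of $\nu_\ell^1$ has mass at most $w_\ell/16$. So (A.3) holds. The resulting marginal measures are $\mu_0$ and $\mu_1$. Case (a) of Lemma A.3 applies because $g(y,z)$ converges as $y\to\infty$. By Lemmas A.3 and A.4, both laws belong to the class.

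The coins and the active intervals have the same law under $P_0$ and $P_1$. Only the draws differ. Using $\pi_\ell\ge w_\ell/4$, $\kappa^0_\ell\{\mathbf 0\}\ge1/2$ and (A.5), each of $S$ and $\{\mathbf 0\}$ contributes at most $(4\ell v\delta/\sigma^2)^2$ to the $\chi^2$-divergence of $\kappa_\ell^1$ from $\kappa_\ell^0$.

The expected number of relevant active intervals in layer $\ell$ is at most $3nw_\ell/\ell$. By the chain rule, the Kullback–Leibler divergence between the laws of the observations is therefore at most
$$
\sum_{\ell\ge1}\frac{3nw_\ell}\ell\cdot\frac{32\,\ell^2v^2\delta^2}{\sigma^4}=\frac{24\,nv^2\delta^2}{\sigma^2}=24\varepsilon^2 .
$$
Pinsker's inequality finishes the proof. ∎

*Proof of the lower bound.* Take $\varepsilon=1/16$. Under one of $P_0,P_1$, any estimator errs by at least $|p_0-p_1|/2$ with probability at least $(1-d_n(P_0,P_1))/2\ge3/8$. ∎

### A.2. Proof of Theorem 2.3

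In Proposition A.5, the long clusters are observed but carry little information. In the next construction they are, with high probability, not observed at all.

**Proposition A.6.** *For $0<\varepsilon\le1/4$ there are laws $P_0,P_1$ with*
$$
|p_0-p_1|\ge c\varepsilon(m_n/n)^{\lambda(\rho)},\qquad d_n(P_0,P_1)\le\varepsilon,
$$
*and with the following properties.*

- *$P_0\in\mathcal P(\rho,\mathbf 1_{[0,1]},C_0)$ satisfies (V), and it is i.i.d. in problem (I).*
- *$P_1\in\mathcal P(\rho',b,C_0)$ for every $\rho'>0$. It has marginal measure $\mu_1$, and $\Theta_h=0$ for $|h|>i$. In problem (I), $\beta_h\le b(h)$.*

*Proof.* Take $v=(m_n/n)^{1/(1+\rho)}$ and $\delta=\varepsilon v^\rho$. Let $P_0$ have a single layer, of length $1$, weight $1/4$ and measure $\mu_0$. For $P_1$, add a fresh layer of length $m_n$, weight $w=\varepsilon m_n/(8n)$ and measure $g\mu_1$. By (A.5), condition (A.3) holds. Since $2w\le b(m_n)$, Lemmas A.3 and A.4 give the listed properties and the bound on $|p_0-p_1|$.

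The added layer does not change $\kappa_0$. Hence the two samples can be coupled to agree unless one of its active intervals meets $\{1-i,\dots,n\}$. This has probability at most $3nw/m_n\le\varepsilon$. ∎

For the upper bounds we need error bars computed from the data. Given $M\le n'/2$, choose $J:=\lfloor n'/(2M)\rfloor$ blocks of length $M$ in $T_2$, separated by gaps of length $M$. Note that $JM\ge n'/4$. Let $S_j$ and $S_j'$ be the sums of $Z_t(u)$ and $Z_t'(u)$ over block $j$, with averages $\bar S$ and $\bar S'$. Put
$$
N:=J\bar S,\qquad N':=J\bar S',\qquad Q:=\sum_{j=1}^J\big[(S_j-\bar S)^2+(S_j'-\bar S')^2\big].
$$
For $x>0$, and with $v=\bar F(u)$, define
$$
W:=\frac{Q/M+8xM}N,\qquad\widetilde W:=\frac{2|N-JMv|+Q/(Mv)+8xMv}N .
$$
Both are infinite if $N=0$. Only $\widetilde W$ requires knowledge of $\bar F$.

**Lemma A.7.** *Under (MX),*
$$
P\{|N'/N-p(u)|>W\}\le4\exp(-x)+(n/M)\,b(M/C').
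$$
*The same bound holds with $\widetilde W$ in place of $W$.*

*Proof.* By (A.1), the second term pays for making the blocks independent.

Let $V_1,\dots,V_J$ be i.i.d. and non-negative with mean $\theta$, and let $\tau>0$. We claim that, outside an event of probability $\exp(-x)$,
$$
\tau\bar V\le\tfrac12\quad\Longrightarrow\quad J(\bar V-\theta)\le2\tau\sum_j(V_j-\bar V)^2+2x/\tau.\tag{A.6}
$$
This is trivial if $\tau\theta>1/2$. Otherwise, apply the inequality $\exp(y-y^2)\le1+y$, valid for $y\ge-1/2$, to $y=\tau(V_j-\theta)$. By Markov's inequality, outside an event of probability $\exp(-x)$,
$$
J(\bar V-\theta)\le\tau\sum_j(V_j-\bar V)^2+\tau J(\bar V-\theta)^2+x/\tau .
$$
If $\bar V>\theta$ and $\tau\bar V\le1/2$, the middle term is at most half of the left-hand side. This proves (A.6).

For $W$, apply (A.6) with $\tau=1/(2M)$ to $S_j$, $S'_j$, $M-S_j$ and $M-S_j'$. This gives
$$
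|N-EN|+|N'-EN'|\le Q/M+8xM,
$$
and we conclude as in (A.2).

For $\widetilde W$, we may assume $N\le2JMv$, since otherwise $\widetilde W\ge1$. Apply (A.6) with $\tau=1/(4Mv)$ to $S_j'$ and to $S_j-S_j'$. Both $N'-EN'$ and $(N-N')-E(N-N')$ are then at most $Q/(Mv)+8xMv$. Hence
$$
|N'-EN'|\le|N-EN|+Q/(Mv)+8xMv .
$$
Since $EN=JMv$, we again conclude as in (A.2). ∎

*Proof of Theorem 2.3.* Put $v=\phi_n^{1/\rho}$. Then $nv\phi_n\ge m_n$ and $nv\phi_n^2\ge1$. Fix $K\ge2C'$ and $x$ with $4\exp(-x)+2/K\le\eta$. Use the threshold $U_v$ and the block length $M=\lceil Knv\phi_n\rceil=o(n)$. Let $I_n$ have center $N'/N$ and radius $W+(4Cv)^\rho$.

We have $\Delta_n(v)^2\le m_n/(nv)\le\phi_n\to0$. By Lemmas A.2 and A.1, with probability tending to one uniformly on $\mathcal P$, both $\bar F(U_v)\in[v/2,4v]$ and $N\ge cnv$. Moreover,
$$
(n/M)\,b(M/C')\le(n/M)\,b(m_n+1)\le2/K .
$$
Lemma A.7 and (B) show that $I_n$ is honest. Under (V) we have $Q=O_P(nv)$, so
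$$
W=O_P\big(1/(nv\phi_n)+\phi_n\big)=O_P(\phi_n).
$$

For the converse, use Proposition A.5 with $b=\mathbf 1_{[0,1]}$ or Proposition A.6, according to which term defines $\phi_n$. Either gives $P_0\in\mathcal P_V$ and $P_1\in\mathcal P$ with $|p_0-p_1|\ge c\phi_n$ and $d_n(P_0,P_1)\le1/4$. Under $P_0$, an honest interval contains both $p_0$ and $p_1$ with probability at least $1-2\eta-1/4-o(1)$. ∎

### A.3. Proof of Theorem 2.4

*Necessity.* Theorem 2.1 and Example 2.2 give $e\le e^*$. For (2.3), apply Proposition A.6 with exponent $\rho$, rate $b_{\gamma'}$ and $\varepsilon=1/4$. We obtain $P_0\in\mathcal P(\rho,b_\gamma,C_0)$ and $P_1\in\mathcal P(\rho',b_{\gamma'},C_0)$ with
$$
d_n(P_0,P_1)\le1/4,\qquad |p_0-p_1|\ge cn^{-\lambda(\rho)\lambda(\gamma')}.
$$
Hence (2.2) cannot hold on both classes for any $t>\lambda(\rho)\lambda(\gamma')$.

*The estimator.* Let $L:=\log n$ and $\mathcal T:=\{l/L: l\in\mathbb N,\ 7\log L\le l\le L\}$. For $t\in\mathcal T$, put
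$$
\gamma_t:=\inf\{\gamma':(\rho',\gamma')\in\Lambda,\ e(\rho',\gamma')>t\},\qquad\inf\emptyset:=\infty .
$$
Consider the dyadic levels $v=2^{-j}\le1$ with
$$
v\ge n^{t-\lambda(\gamma_t)}/L.\tag{A.7}
$$
For each of them, compute $N'/N$ and $W$ with threshold $U_v$, block length $M=\lceil L^4n^{1-t}v\rceil$ and $x=L$. Here $M\le n'/2$ because $n^{-t}\le L^{-7}$.

*Accept* the level $v$ if $W\le L^6n^{-t}$. Let $I_t$ be the closed interval of radius $2L^6n^{-t}$ around the estimate at the smallest accepted level, and let $I_t=\emptyset$ if no level is accepted. Finally, let $\tilde p_n$ be the midpoint of the last non-empty set among $\bigcap_{t'\le t}I_{t'}$, $t\in\mathcal T$, or $0$ if all are empty.

*Sufficiency.* Fix $(\rho,\gamma)\in\Lambda$, $C$ and $0<t_1<e(\rho,\gamma)$. We show that, with probability tending to one uniformly on $\mathcal P(\rho,b_\gamma,C)$,
$$
p\in I_t\qquad\text{for all }t\in\mathcal T\text{ with }t\le t_1.\tag{A.8}
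$$
On this event $|\tilde p_n-p|\le cL^6n^{-t_1}$, which proves (2.2).

First, all error bars are valid. For $t\le t_1$ we have $\gamma_t\le\gamma$, so (A.7) gives $M\ge L^3n^{1/(1+\gamma)}$. Therefore
$$
(n/M)\,b_\gamma(M/C')\le cL^{-3}.\tag{A.9}
$$
There are $O(L^2)$ pairs $(t,v)$. By Lemma A.7, with probability tending to one, $|N'/N-p(U_v)|\le W$ for all pairs with $t\le t_1$.

Second, a level with small bias is accepted. Let $v(t)$ be the largest dyadic number not exceeding $n^{-t/\rho}/(8C)$. By (2.3), we have $t<\lambda(\rho)\lambda(\gamma')$ whenever $e(\rho',\gamma')>t$. Hence $t\le\lambda(\rho)\lambda(\gamma_t)$, that is,
$$
-t/\rho\ge t-\lambda(\gamma_t).
$$
So $v(t)$ satisfies (A.7).

Since $t_1<e^*(\rho,\gamma)$, we have $n^{-t}\ge\psi_n$, and thus $n^{-t/\rho}\ge v_n$. It follows that
$$
\Delta_n(v(t))\le16C\,\Delta_n(n^{-t/\rho})\le16C\psi_n\le16Cn^{-t}.
$$
Apply Lemma A.2, and Lemma A.1 with $K=L^2$. Outside an event of probability $c\psi_n+cL^{-2}$, the statistics at the level $v=v(t)$ satisfy
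$$
\bar F(U_v)\in[v/2,4v],\qquad\sqrt Q\le cL^2n^{1-t}v.
$$

We also need a lower bound on $N$. The variables $S_1,\dots,S_J$ may be taken independent by (A.9), and the proof of Lemma A.7 then shows that, outside an event of probability $cL^{-3}$,
$$
|N-EN|\le Q/M+4LM\le cL^5n^{1-t}v\le cL^{-2}nv.
$$
Hence $N\ge cnv$ and $W\le cL^5n^{-t}$. A union bound over the $O(L)$ values of $t$ shows that all levels $v(t)$ are accepted with probability tending to one.

The threshold used for $I_t$ is then at least $U_{v(t)}$. By (B), its bias is at most $(4Cv(t))^\rho\le n^{-t}$. Its error bar is valid and at most $L^6n^{-t}$. This proves (A.8). ∎

For later use, and for the bound on $N$ in the proof of Theorem 2.3, note that the proof of Lemma A.1 never uses that the $I_j$ are intervals. It bounds the variance over an arbitrary subset of a block by the sum of absolute covariances. The lemma therefore holds for arbitrary disjoint sets, and in particular it applies directly to $N$.

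*Proof of Corollary 2.5.* Part (a) follows from $e^*(\rho,\gamma)\le\lambda(\rho)\lambda(\gamma)$. Part (c) follows from $\min\{\lambda(\rho)^2,\lambda(\gamma')^2\}\le\lambda(\rho)\lambda(\gamma')$.

For (b), note that $e^*$ increases in both arguments. Letting $\gamma,\rho'\to\infty$ turns (2.3) into the equivalent condition
$$
\min\{\rho/(2\rho+1),\ \lambda(\gamma')\}\le\lambda(\rho)\lambda(\gamma')\qquad\text{for all }\rho\ge\rho_0,\ \gamma'\ge\gamma_0 .
$$
Since $\lambda(\rho)<1$, this says $\rho/(2\rho+1)\le\lambda(\rho)\lambda(\gamma')$, which is the same as $\rho(\gamma'-1)\ge1$.

For (d), choose $\rho$ so small that
$$
\lambda(\rho)\lambda(\gamma)<\min\{t,\ \rho/(2\rho+1)\}.
$$
Apply Proposition A.6 with $b=b_\gamma$ and $\varepsilon=1/\log n$. By assumption, $|\tilde p_n-p_0|<|p_0-p_1|/2$ with probability tending to one under $P_0$, and hence also under $P_1$. On this event, $|\tilde p_n-p_1|>n^{-t}$ for large $n$. Take $P_n=P_1$. ∎

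### A.4. Proof of Theorem 2.6

*Part (i).* Take $v=1$ and $\delta=1/4$, so that $p_0\ne p_1$. Layer $0$ has length $1$, weight $1/4$ and measure $\mu_0$. Layer $j\ge1$ is fresh, has weight $w_j=2^{-j}/4$, and its measure is $g\mu_1$ restricted to $\{4^{j-1}\le y<4^j\}$. This measure has mass at most $4^{-j}/16$. So (A.3) holds and $\kappa_j(S)\le2^{-j}$.

Let $P^{(j)}$ use layers $0,\dots,j$, and let $P^{(\infty)}$ use all layers. Whatever the lengths, Lemma A.3 shows that these series are $\beta$-mixing and regularly varying, with $\Theta_h=0$ for $|h|>i$. The marginal measure of $P^{(j)}$ agrees with $\mu_0$ on $\{y\ge4^j\}$, so $p(u)=p_0$ for large $u$. The marginal measure of $P^{(\infty)}$ is $\mu_1$.

Suppose that $\tilde p_n$ is consistent for all these series. Put $\ell_1=1$. Given $\ell_1,\dots,\ell_j$, choose $n_j>\max(\ell_j,i)$ with
$$
P^{(j)}\{|\tilde p_{n_j}-p_0|<|p_0-p_1|/2\}\ge1-1/j,
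$$
and put $\ell_{j+1}=n_j$. The coupling from the proof of Proposition A.6 gives
$$
d_{n_j}(P^{(j)},P^{(\infty)})\le\sum_{l>j}(2n_j+\ell_l)\,w_l/\ell_l\le3\sum_{l>j}w_l\to0 .
$$
Hence $\tilde p_n$ is not consistent under $P^{(\infty)}$, a contradiction.

*Part (ii), adaptation.* Modify the estimator of Section A.3 as follows. Use all dyadic levels $v$ with $1/n\le v<\bar F(0)$, and deterministic thresholds with $\bar F(u)=v$. Use the block length $M=\lceil L^4n^{1-t}\rceil$, and replace $W$ by $\widetilde W$.

For $t\le t_1<e^*(\rho,\gamma)$ we have $t<\lambda(\gamma)$. Thus $M\ge L^4n^{1/(1+\gamma)}$, and (A.9) holds at every level. By Lemma A.7, all error bars are valid with probability tending to one.

The level $v(t)\ge v_n/(16C)$ is among those considered. At this level, Lemma A.1, in its version for arbitrary sets, gives
$$
\sqrt Q+|N-JMv|\le cL^2n^{1-t}v
$$
outside an event of probability $cL^{-2}$. Hence $N\ge cnv$ and $\widetilde W\le cL^5n^{-t}$, so $v(t)$ is accepted. Now (A.8) follows as before, without any use of (2.3).

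*Part (ii), consistency.* For $j\ge1$, choose $u_j$ with $\bar F(u_j)=2^{-j}\bar F(0)$. Let $M=\lfloor\sqrt{n'}\rfloor$. For a block of length $M$, let $V$ and $V'$ be the sums of $Z_t(u_j)$ and $Z'_t(u_j)$, divided by $M\bar F(u_j)$. Put
$$
D_n(j):=E(1-V)_+,\qquad H_n(j):=E\min(V',1).
$$
Since $V'\le V$ and $EV=1$,
$$
0\le p(u_j)-H_n(j)=E(V'-1)_+\le E(V-1)_+=D_n(j).\tag{A.10}
$$

Let $\hat D(j)$ and $\hat H(j)$ be the corresponding averages over $M$ consecutive blocks in $T_1$ and in $T_2$, respectively. They are averages of $[0,1]$-valued variables. Their variances are therefore at most $3/M+\beta_{M-i}\to0$, uniformly in $j$.

Let $\hat\jmath$ be the largest $j\le n$ such that $\hat D(l)\le1/j$ for all $l\le j$. The value $j=1$ always qualifies. We estimate $p$ by $\hat H(\hat\jmath)$.

For fixed $l$, the ergodic theorem gives $D_n(l)\to0$. Hence $\hat\jmath\to\infty$ in probability.

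Given $\varepsilon>0$, let $j_n$ be the first index with $D_n(j_n)>\varepsilon$, or $\infty$ if there is none. Then $j_n\to\infty$. The event $\hat\jmath\ge j_n$ forces $\hat D(j_n)\le1/j_n$, and by Chebyshev's inequality its probability tends to $0$. So $D_n(\hat\jmath)\to0$ in probability.

Finally, $\hat\jmath$ is computed on $T_1$ and $\hat H$ on $T_2$, so $\hat H(\hat\jmath)-H_n(\hat\jmath)\to0$ in probability. By (A.10) and $p(u_j)\to p$, the estimator is consistent. ∎
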